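\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Data Requirements for Electric Grid Topology and Admittance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rin, Shames, Petersen and Ratnam recently determined how many noise-free phasor measurements, taken at all $n$ nodes of a grid, identify a symmetric admittance matrix with zero row sums. For generic voltages, the answer is $n-1$ without prior topology information, and $n-2$ when one specified edge is known to be absent. Their proof of the second threshold rests on graph rigidity theory. In this paper, we derive both results, and their result for trees, from one elementary argument: we inspect the first non-zero row of the difference of two matrices that fit the data. The argument uses no rigidity theory, rank formula or induction. For all three kinds of prior information, it also gives a necessary and sufficient condition that holds for arbitrary voltages.
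\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s:intro}

Synchronized voltage and current phasors impose linear equations on the admittance matrix of an electric grid. Once these equations have a single solution, the line parameters are known, and the non-zero parameters give the topology. An operator therefore needs to know how many operating points to record.

Rin et al.\ in \cite{source} answer this question for a grid with $n$ nodes, all measured without noise. With no prior information, the admittance matrix is determined exactly when the voltages, taken relative to a slack bus, form a matrix of rank $n-1$ \cite[Theorem~1]{source}. For a known tree, one measurement with a non-zero voltage drop on each edge suffices \cite[Theorem~3]{source}. When one edge is known to be absent, $n\geq4$ and the voltages are generic, $n-2$ measurements are necessary and sufficient \cite[Theorem~4]{source}. The three results have separate proofs, and the first two are short. The third identifies the coefficient matrix with a rigidity matrix, counts infinitesimal motions, and invokes theorems on redundant and global rigidity over the real and complex numbers. Rigidity is also the basis of the measurement counts in the earlier paper \cite{conf} and the later paper \cite{plugin}.

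In the language of rigidity, the difference of two matrices that fit the same data is a stress matrix, and several authors have studied these. The work closest to ours is that of Alfakih in \cite{alfakih}. For real points in general position, Alfakih builds stress matrices of chordal graphs from affine dependencies on cliques, and applies Gaussian elimination to such matrices. Gross and Sullivant in \cite[Theorem~3.2 and Proposition~3.5]{gross} recall an edge count and a vertex addition lemma (see also \cite{whiteley}), from which a second proof of the generic thresholds can be assembled. Buhl in \cite{buhl} shows that the largest clique governs a related sample size for chordal Gaussian models. In numerical optimization, Powell and Toint in \cite{powell} use symmetry to recover a sparse matrix one row at a time.

In this paper, we prove all three results of \cite{source} at full strength from a single criterion, Theorem~\ref{t:clique}. Both devices in its proof are known. One is the rank-one perturbation used in \cite[Theorem~1]{source}. The other is the use of symmetry that underlies vertex addition and the method of \cite{powell}. Our contribution is to observe that the two fit together exactly: for these graphs, the first non-zero row of \emph{any} undetectable perturbation itself generates an undetectable perturbation of rank one. Hence no count of equations or motions is needed. For the complete graph the saving over \cite{source} is small. For the complete graph minus one edge, the argument replaces the whole appendix of \cite{source} and also covers non-generic voltages.

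Section~\ref{s:prelim} describes the model. Section~\ref{s:main} contains the theorems and their proofs, which rely on no cited result. Section~\ref{s:example} works through a four-node example, and Section~\ref{s:concl} concludes.

\subsection*{Notation}

We write $\mathbb{S}^n$ for the complex symmetric matrices of order $n$, and $\mathbf{1}_n$ for the all-ones vector. The symbol $\top$ means transposition without conjugation. A vector $\bm{w}$ is \emph{supported on} a set $\mathcal{C}$ if $w_j=0$ for all $j\notin\mathcal{C}$.

\section{Preliminaries}\label{s:prelim}

We use the model of \cite{source}. Prior information is given by a graph $\mathcal{G}(\mathcal{N},\mathcal{E})$ on $\mathcal{N}=\{1,\dots,n\}$, $n\geq2$, whose edges are the lines that may exist. A \emph{clique} is a set of pairwise adjacent nodes, and a \emph{non-edge} is a pair of distinct non-adjacent nodes.

A matrix $\bm{Y}\in\mathbb{S}^n$ is an \emph{admittance matrix} on $\mathcal{G}$ if $\bm{Y}\mathbf{1}_n=\mathbf{0}$ and $Y_{i,j}=0$ on every non-edge. Edge $(i,j)$ has admittance $y_{i,j}=-Y_{i,j}$, which may be any complex number. The \emph{topology} is the set of edges with $y_{i,j}\neq0$.

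Measurement $k\in\{1,\dots,\tau\}$ consists of the exact voltages $\bm{V}^{(k)}\in\mathbb{C}^n$ and currents $\bm{I}^{(k)}=\bm{Y}\bm{V}^{(k)}$. We say that $\bm{Y}$ is \emph{uniquely determined} if no other admittance matrix on $\mathcal{G}$ fits these measurements. Define
\begin{equation*}
\bm{M}=\begin{bmatrix}\mathbf{1}_n&\bm{V}^{(1)}&\cdots&\bm{V}^{(\tau)}\end{bmatrix}\in\mathbb{C}^{n\times(\tau+1)}.
\end{equation*}
By definition, $\bm{Y}+\bm{Z}$ is an admittance matrix on $\mathcal{G}$ that fits the measurements if and only if
\begin{equation}\label{e:Z}
\bm{Z}=\bm{Z}^\top,\quad \bm{Z}\bm{M}=\mathbf{0},\quad Z_{i,j}=0\text{ on non-edges}.
\end{equation}
Thus $\bm{Y}$ is uniquely determined if and only if $\bm{Z}=\mathbf{0}$ is the only solution of \eqref{e:Z}.

\section{Problem Formulation}\label{s:main}

\begin{problem}\label{p:main}
Given $\mathcal{G}$, decide which measurements determine $\bm{Y}$ uniquely, and find how small $\tau$ can be.
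\end{problem}

In Section~\ref{s:order}, we prove the criterion. In Sections~\ref{s:complete}--\ref{s:minus}, we apply it to the three graphs considered in \cite{source}.

\subsection{Admittance matrix estimation with an elimination ordering}\label{s:order}

\begin{definition}\label{d:order}
The numbering of the nodes is an \emph{elimination ordering} if, for every node, its higher-numbered neighbors are pairwise adjacent.
\end{definition}

The graphs that admit such a numbering are the chordal graphs \cite{fulkerson}. We do not need this fact, since we give the numbering in each application.

\begin{theorem}\label{t:clique}
Suppose $\mathcal{G}$ has an elimination ordering. Then $\bm{Y}$ is uniquely determined if and only if, for every clique, the corresponding rows of $\bm{M}$ are linearly independent.
\end{theorem}

\begin{proof}
If the rows of some clique are dependent, there is a vector $\bm{w}\neq\mathbf{0}$, supported on that clique, with $\bm{w}^\top\bm{M}=\mathbf{0}$. Then $\bm{Z}=\bm{w}\bm{w}^\top$ is a non-zero solution of \eqref{e:Z}.

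Conversely, let $\bm{Z}\neq\mathbf{0}$ solve \eqref{e:Z}, and let $\bm{w}^\top$ be its first non-zero row in the elimination ordering, say row $i$. For $j<i$, symmetry gives $w_j=Z_{j,i}=0$. So $\bm{w}$ is supported on $i$ and its higher-numbered neighbors, which form a clique. Since $\bm{w}^\top\bm{M}=\mathbf{0}$, the rows of this clique are dependent.
\end{proof}

\begin{remark}\label{r:topology}
When the condition fails, the topology is also undetermined. Every matrix $\bm{Y}+\varepsilon\bm{w}\bm{w}^\top$ fits the data. The entries of $\bm{w}$ sum to zero, so $w_iw_j\neq0$ for some $i\neq j$, and edge $(i,j)$ is absent for exactly one $\varepsilon\in\mathbb{C}$. Moreover, if every edge of $\mathcal{G}$ has non-zero admittance, or positive conductance, this remains true for small $\varepsilon$. So Theorem~\ref{t:clique} also holds within either of these classes of networks.
\end{remark}

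\subsection{Admittance matrix estimation with a complete graph}\label{s:complete}

Take node $1$ as the slack bus. Let $\bar{\bm{v}}\in\mathbb{C}^{(n-1)\times\tau}$ have entries $V_j^{(k)}-V_1^{(k)}$, where $j=2,\dots,n$.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{t:complete}
Let $\mathcal{G}$ be complete. Then $\bm{Y}$ is uniquely determined if and only if $\tau\geq n-1$ and $\bar{\bm{v}}$ has full rank.
\end{theorem}

\begin{proof}
Every numbering is an elimination ordering, and $\mathcal{N}$ is a clique. So the condition of Theorem~\ref{t:clique} is $\operatorname{rank}\bm{M}=n$. Subtracting the first row of $\bm{M}$ from the others gives $\operatorname{rank}\bm{M}=1+\operatorname{rank}\bar{\bm{v}}$.
\end{proof}

The statement in \cite{source} concerns the matrix $\bar{\bm{Y}}\in\mathbb{S}^{n-1}$ obtained by deleting the first row and column of $\bm{Y}$. The two statements are equivalent. Indeed, the zero row sums restore $\bm{Y}$ from $\bar{\bm{Y}}$, the product $\bar{\bm{Y}}\bar{\bm{v}}$ lists the currents at nodes $2,\dots,n$, and the current at node $1$ is minus their sum.

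\subsection{Admittance matrix estimation with a tree}\label{s:tree}

\begin{theorem}[{contains \cite[Theorem~3]{source}}]\label{t:tree}
Let $\mathcal{G}$ be a tree. Then $\bm{Y}$ is uniquely determined if and only if each edge $(i,j)$ has $V_i^{(k)}\neq V_j^{(k)}$ for some $k$. In particular, one measurement is necessary, and it is sufficient when all its voltage drops along edges are non-zero.
\end{theorem}

\begin{proof}
Choose a root and number every child before its parent. Each node has at most one higher-numbered neighbor, so Theorem~\ref{t:clique} applies. The maximal cliques are the edges. Two rows of $\bm{M}$ both begin with $1$, so they are independent exactly when they differ.
\end{proof}

\subsection{Admittance matrix estimation with a complete graph minus one edge}\label{s:minus}

\begin{definition}[{as in \cite[Definition~1]{source}}]\label{d:generic}
The voltages are \emph{generic} if no non-zero polynomial with rational coefficients vanishes at the $n\tau$ numbers $V_j^{(k)}$.
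\end{definition}

\begin{theorem}[{contains \cite[Theorem~4]{source}}]\label{t:minus}
Let $n\geq3$, and let $(a,b)$ be the only non-edge of $\mathcal{G}$. Write $\bm{M}_{-j}$ for $\bm{M}$ with row $j$ deleted.
\begin{enumerate}
\item[(i)] For arbitrary voltages, $\bm{Y}$ is uniquely determined if and only if $\bm{M}_{-a}$ and $\bm{M}_{-b}$ both have rank $n-1$.
\item[(ii)] For generic voltages, $\bm{Y}$, and with it the topology, is uniquely determined if and only if $\tau\geq n-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number node $a$ first. The other nodes are pairwise adjacent, so this is an elimination ordering. The maximal cliques are $\mathcal{N}\setminus\{a\}$ and $\mathcal{N}\setminus\{b\}$, and Theorem~\ref{t:clique} gives (i).

Both matrices in (i) have $\tau+1$ columns, so rank $n-1$ requires $\tau\geq n-2$. If $\tau\geq n-2$, the determinant of the first $n-1$ columns of either matrix is a polynomial in the voltages with integer coefficients. It is not the zero polynomial, because it equals $1$ when columns $2,\dots,n-1$ are those of the identity matrix. Hence it is non-zero at generic voltages, which proves (ii).
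\end{proof}

\begin{remark}\label{r:direct}
The argument for (ii) can be stated without graph terminology. If $\tau<n-2$, choose $\bm{w}\neq\mathbf{0}$ with $\bm{w}^\top\bm{M}=\mathbf{0}$ and $w_a=0$, and add $\bm{w}\bm{w}^\top$ to $\bm{Y}$. If $\tau\geq n-2$, any $n-1$ rows of $\bm{M}$ are independent, so a row of $\bm{Z}$ with one zero entry vanishes entirely. Then $Z_{a,b}=0$ forces row $a$ to vanish, hence column $a$, hence every row.
\end{remark}

\begin{remark}\label{r:compare}
The proof assembled from \cite[Theorem~3.2 and Proposition~3.5]{gross} would first translate the problem into one about rigidity matrices. It would then need an induction on vertex additions for sufficiency, and the dimension of the space of trivial motions for necessity. Another route factors every solution of \eqref{e:Z} through a basis of the left null space of $\bm{M}$, as in \cite[Lemma~2.2]{alfakih}, and separates cases by the dimension of that space. The proof above needs none of these steps.
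\end{remark}

\begin{remark}\label{r:gap}
The proof of \cite[Lemma~3]{source} asserts that the complete graph minus one edge is generically globally rigid in $\mathbb{R}^\tau$. This fails at the threshold $\tau=n-2$. The points other than $a$ and $b$ then span a hyperplane, and reflecting $a$ in it preserves all edge lengths but changes the distance from $a$ to $b$. Theorem~\ref{t:minus} shows that the threshold stated in \cite{source} is nevertheless correct.
\end{remark}

\section{Numerical example}\label{s:example}

We illustrate Theorem~\ref{t:minus}(i) with $n=4$, non-edge $(1,2)$, and the two non-generic measurements
\begin{equation*}
\bm{V}^{(1)}=[0,2,0,1]^\top,\qquad \bm{V}^{(2)}=[1,t,0,0]^\top .
\end{equation*}
Here $\det\bm{M}_{-1}=t$ and $\det\bm{M}_{-2}=1$. So the five admittances are uniquely determined exactly when $t\neq0$.

At $t=0$, the vector $\bm{w}=[0,1,1,-2]^\top$ satisfies $\bm{w}^\top\bm{M}=\mathbf{0}$. Let $\bm{Y}$ have all five admittances equal to $1$. Then $\bm{Y}+\bm{w}\bm{w}^\top$ has
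\begin{equation*}
y_{1,3}=y_{1,4}=1,\qquad y_{2,3}=0,\qquad y_{2,4}=y_{3,4}=3 .
\end{equation*}
The two networks have different topologies, yet both give
\begin{equation*}
\bm{I}^{(1)}=[-1,3,-3,1]^\top,\quad \bm{I}^{(2)}=[2,0,-1,-1]^\top .
\end{equation*}
Since $\bm{M}$ still has full column rank, $n-2$ independent operating points need not suffice when the voltages are not generic.

\section{Conclusion}\label{s:concl}

For noise-free measurements at all nodes, the data requirements of \cite{source} follow from one criterion: the rows of $\bm{M}$ must be independent on every clique. The thresholds $n-1$, $n-2$ and $1$ are each one less than the size of the largest clique of the graph concerned.

The criterion was proved for graphs with an elimination ordering, and this hypothesis cannot be dropped. On a cycle of four or more nodes, one measurement with distinct voltages passes the clique test. However, adding $1/(V_i-V_{i+1})$ to each $y_{i,i+1}$, with indices taken around the cycle, only creates a circulating current and changes no injection.

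\begin{thebibliography}{9}

\bibitem{source}
N.~Rin, I.~Shames, I.~R. Petersen, E.~L. Ratnam, Data requirements for electric grid topology and admittance estimation, arXiv:2605.00404 (2026).

\bibitem{conf}
N.~Rin et al., Electric grid topology and admittance estimation: Quantifying phasor-based measurement requirements, arXiv:2410.17553 (2024).

\bibitem{plugin}
N.~Rin, I.~Shames, I.~R. Petersen, N.~I. Nimalsiri, E.~L. Ratnam, Plug-in estimation method for topology and admittance estimation in electric grids, arXiv:2610.30434 (2026).

\bibitem{alfakih}
A.~Y. Alfakih, On stress matrices of chordal bar frameworks in general position, arXiv:1205.3990 (2012).

\bibitem{gross}
E.~Gross, S.~Sullivant, The maximum likelihood threshold of a graph, arXiv:1404.6989 (2014).

\bibitem{whiteley}
W.~Whiteley, Some matroids from discrete applied geometry, in: Matroid Theory, Contemp. Math. 197, Amer. Math. Soc., 1996, pp.~171--311.

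\bibitem{buhl}
S.~L. Buhl, On the existence of maximum likelihood estimators for graphical Gaussian models, Scand. J. Statist. 20 (1993) 263--270.

\bibitem{powell}
M.~J.~D. Powell, Ph.~L. Toint, On the estimation of sparse Hessian matrices, SIAM J. Numer. Anal. 16 (1979) 1060--1074.

\bibitem{fulkerson}
D.~R. Fulkerson, O.~A. Gross, Incidence matrices and interval graphs, Pacific J. Math. 15 (1965) 835--855.

\end{thebibliography}

\end{document}
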